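# Minimax Regret of Adaptive Incentive Design in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

Abstract— **Adaptive incentive laws usually assume that the agents' costs are spanned by kernels of the principal's choosing, and they probe the agents to learn the coefficients. We determine the order of the least regret attainable without such a model. The game is any unconstrained, strongly monotone, Lipschitz game of $n$ agents whose unincentivized equilibrium is known. The principal tracks a bounded exogenous sequence of targets with known law and observes equilibria in Gaussian noise. We prove that the minimax regret over $T$ rounds is given by the largest expected log-determinant of a regularized design matrix over all 1-Lipschitz kernel maps, up to factors that depend only on the condition number and the noise level. This holds for all $n$ and $T$ if the targets are independent or deterministic, and for arbitrarily dependent targets if $T\le\exp(e^n)$. A recursive law that never probes attains the bound. For independent targets uniform on a cube we evaluate the regret for all $n$ and $T$. In that case, for large $n$, a small fixed mean squared error $\varepsilon$ per agent takes $n^{\Theta(1/\varepsilon)}$ rounds.**

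## I. INTRODUCTION

In an incentive problem, a principal announces payments in order to move the Nash equilibrium (NE) of a game to a point of his choice [1]. If the agents' costs are private, he must learn the right payments from the equilibria that he induces. Ratliff and Fiez [2] treat this as an adaptive control problem in which the costs are linear in finitely many unknown parameters. Vasileiou, Zhang and Zhang [3] use Gaussian incentives to excite monomial kernels in quadratic games, and obtain vanishing average regret by switching between probing and exploitation. Their later work combines consistent type estimates with almost sure regret $O(T^{2/3}\log T)$ for uncoupled agents [4] and $O(T^{1/2}\log T)$ for strongly monotone polynomial games [5], under noise models different from ours.

The regret bounds of [3]–[5] concern one fixed target and assume that the principal's kernels span the true costs. When the target changes between rounds, the principal must learn the game over a whole region, and the choice of kernels becomes central. Three questions then arise. Which kernels should he use? What does he lose by using a linearly parametrized model at all? How much can probing gain?

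We answer these questions for unconstrained strongly monotone Lipschitz games with a known unincentivized equilibrium, noisy observations and bounded targets of known law. We characterize the minimax regret by a single log-determinant program. The constants are independent of the number of agents, the horizon and the law of the targets. For dependent targets the lower bound loses a factor $1+n^{-1}\log\log(3T)$. A near-maximizer of the program supplies the kernels, and a recursive law without probing attains the bound. Thus, apart from that factor, neither nonlinear estimation nor exploration improves the worst-case regret by more than a constant.

For a fixed target, the logarithmic rate that we recover goes back to Lai and Robbins [6]. For moving targets, the closest results concern regression. Minimax rates can be expressed through metric entropy [7], which must then be computed for each design. Linear methods are known to be near-optimal over quadratically convex orthosymmetric sets [8], and over ellipsoids under general random designs [9]. Log-determinants measure the regret of a given kernel [10]. Bizeul and Klartag [11] found the rate $\log n/\log T$ for scalar Lipschitz functions of $n$ Gaussian variables, for a range of subexponential sample sizes $T$; see also [12]. Their lower bound does not give ours, because stacking $n$ scalar 1-Lipschitz functions may yield a map that is only $\sqrt n$-Lipschitz.

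Our main step is to show that corrected Gaussian kernel models are nearly least favorable within the whole Lipschitz class. It uses the fact that a game has as many marginal costs as it has actions.

## II. PROBLEM FORMULATION AND MINIMAX REGRET

Each of $n$ agents chooses $x_i\in\mathbb R$ to minimize

$$c_i(x,p)=\ell_i(x)+p_ix_i,$$

where $p_i$ is set by the principal and the nominal cost $\ell_i$ is unknown to him. Let $F=(\partial\ell_i/\partial x_i)_{i=1}^n$. We fix $0<\mu<L$ and write $\kappa=L/\mu$. Vector norms are Euclidean and logarithms are natural.

**Assumption 1.** *The map $F$ belongs to the class $\mathcal G$ of $L$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and*
$$(F(x)-F(x'))^\top(x-x')\ge\mu\|x-x'\|^2\quad\text{for all }x,x'.$$

Every $F\in\mathcal G$ arises from a game, since $\ell_i$ can be obtained by integrating $F_i$ in $x_i$. Each incentive $p$ induces a unique NE $x^*(p)$, which solves $F(x^*(p))+p=0$. As in [3], the unincentivized NE is the origin.

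**Assumption 2.** *The targets $y_1,\dots,y_T\in\mathbb R^n$ form a random sequence with $\|y_t\|^2\le n$. Its law is known and depends neither on $F$ nor on the incentives.*

**Assumption 3.** *In round $t$ the principal sees $y_t$, issues $p_t$, and observes $z_t=x_t+e_t$, where $x_t=x^*(p_t)$. The errors $e_t\sim\mathcal N(0,\sigma^2\mathbb I)$, $\sigma\ge0$, are independent of each other and of the targets.*

A policy is any measurable, possibly randomized, rule that selects $p_t$ from the available data. It may use $\mu,L,\sigma,T$ and the law of the targets. The regret and the minimax regret are

$$\mathcal R_T(F)=E\sum_{t=1}^T\|x_t-y_t\|^2,\qquad \mathcal R_T^*=\inf_{\text{policies}}\ \sup_{F\in\mathcal G}\mathcal R_T(F).$$

We call $\Phi:\mathbb R^n\to\mathbb R^m$ a *kernel map* if it is 1-Lipschitz and $\Phi(0)=0$. The number $m$ of kernels is arbitrary. Put $v=n(1+\sigma^2)$ and define

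$$S_\Phi=\frac1v\sum_{t=1}^T\Phi(y_t)\Phi(y_t)^\top,\qquad \gamma_\Phi=E\log\det(\mathbb I+S_\Phi),$$

$$\gamma=\sup_{\text{kernel maps }\Phi}\gamma_\Phi,\qquad \Gamma_T=v\gamma. \tag{1}$$

Since $\operatorname{tr}S_\Phi\le T$ for every kernel map, we have $\gamma\le T$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumptions 1–3 and for all $n,T\ge1$,*

$$\frac{c}{\Lambda}\Big(1-\frac1\kappa\Big)^2\frac{\sigma^2}{1+\sigma^2}\,\Gamma_T\ \le\ \mathcal R_T^*\ \le\ 48\kappa^2\,\Gamma_T. \tag{2}$$

*Here $\Lambda=1$ if $y_1,\dots,y_T$ are independent, which includes deterministic sequences. In general, $\Lambda=1+n^{-1}\log\log(3T)$. The lower bound holds even if all targets are shown to the principal before the first round.*

Note that $\Lambda\le3$ whenever $T\le\exp(e^n)$.

**Remark.** *The upper bound covers exact observations, but the lower bound requires $\sigma>0$. This is unavoidable: for $\sigma=0$ and a fixed target $y\ne0$, the rule $p_{t+1}=p_t+\mu(x_t-y)$ reduces $\|p_t+F(y)\|^2$ by at least $\mu^2\|x_t-y\|^2$ in each round. Its regret is therefore bounded, while $\Gamma_T\to\infty$. We have not optimized $c$, and we do not know whether $\Lambda$ can be removed for dependent targets.*

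## III. INCENTIVE DESIGN WITHOUT PROBING

Given a map $\Phi$, write $\phi_t=\Phi(y_t)$. Starting from $\Theta_1=0\in\mathbb R^{n\times m}$ and $A_0=16\kappa^2v\,\mathbb I$, the principal applies

$$p_t=-\Theta_t\phi_t, \tag{3}$$
$$A_t=A_{t-1}+\phi_t\phi_t^\top, \tag{4}$$
$$\Theta_{t+1}=\Theta_t-4\kappa L\,(z_t-y_t)\phi_t^\top A_t^{-1}. \tag{5}$$

Equation (3) has the form of the exploitation incentive of [3], and (4) is the usual least squares information update. Here, however, the kernels are evaluated at the target instead of the response, and the tracking error drives the update. The regressors therefore do not depend on the game or the noise.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For any measurable $\Phi$ with $\|\Phi(y_t)\|^2\le n$ for all $t$, the law (3)–(5) satisfies $\mathcal R_T(F)\le16\kappa^2v\,(\gamma_\Phi+\mathcal E_\Phi(F))$, where*

$$\mathcal E_\Phi(F)=\frac1{L^2}\,E\min_{\Theta}\Big\{\|\Theta\|_{\rm F}^2+\frac1v\sum_{t=1}^T\|F(y_t)-\Theta\phi_t\|^2\Big\}.$$

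*(b) If $\Phi$ is a kernel map with $\gamma_\Phi\ge\gamma-\gamma^2/(4T^2)$, then $\mathcal E_\Phi(F)\le2\gamma$ for every $F\in\mathcal G$. Consequently $\mathcal R_T(F)\le48\kappa^2\Gamma_T$.*

Part (b) says that kernels which nearly maximize (1) approximate every admissible game well enough. The law makes no attempt to identify the game away from the targets.

## IV. EXAMPLES

For a fixed target $y$, (1) gives $\Gamma_T=v\log(1+T\|y\|^2/v)$.

For a deterministic reference sequence, Kirszbraun's theorem turns (1) into a finite convex program. It maximizes $\log\det(\mathbb I+K/v)$ over $T\times T$ matrices $K\succeq0$ subject to

$$K_{tt}\le\|y_t\|^2,\qquad K_{ss}-2K_{st}+K_{tt}\le\|y_s-y_t\|^2.$$

This is a log-determinant relative of maximum variance unfolding [13]. For general target laws we make no claim about the cost of solving (1).

We next consider independent targets for all agents. Let $\tau=T/(1+\sigma^2)$, and let $N(j)$ be the number of $\omega\in\mathbb Z^n$ with $\|\omega\|^2\le j$. The symbol $\asymp$ denotes equality up to absolute constant factors.

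**Theorem 3.** *Let Assumptions 1–3 hold, with $y_t$ i.i.d. and uniform on $[-1,1]^n$.*

*(a) If $k$ is the least positive integer with $kN(k)\ge\tau$, then $\frac1{80k}\le\frac{\Gamma_T}{nT}\le\frac{10}{k}$. Explicitly,*

$$\frac{\Gamma_T}{nT}\asymp\begin{cases}1, & \tau\le2n+1,\\[3pt] \dfrac{\log(en/\log\tau)}{\log\tau}, & 2n+1\le\tau\le3^n,\\[7pt] n^{-1}\tau^{-2/(n+2)}, & \tau\ge3^n.\end{cases}$$

*(b) Let $M=3^d\binom{n+d}{d}\le\tau$. Let $\Phi$ consist of the orthonormal product Legendre polynomials of total degree at most $d$, multiplied by $\sqrt{n/M}$. Then (3)–(5) satisfies, for every $F\in\mathcal G$,*

$$\frac{\mathcal R_T(F)}{nT}\le16\kappa^2\Big(\frac1{d+1}+2\sqrt{M/\tau}\Big).$$

Fix $\kappa$, $\sigma>0$ and a small $\varepsilon$, and let $n$ be large. By Theorems 1 and 3, a mean squared error of $\varepsilon$ per agent and round takes $n^{\Theta(1/\varepsilon)}$ rounds. Polynomial kernels achieve this even though the game need not be polynomial.

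This conclusion depends on the target law. By the Gilbert–Varshamov bound, the cube has $M\ge e^{n/8}$ vertices at mutual distance at least $\sqrt n$. Draw the targets independently and uniformly from these vertices. By Kirszbraun's theorem, some kernel map sends them to orthogonal vectors of length $\sqrt{n/2}$. Lemma 1 below then gives $\gamma\ge\frac M2\log(1+\frac{\tau}{2M})$, so $\Gamma_T\ge nT/8$ for all $\tau\le M$. For $\sigma>0$, the minimax regret thus stays linear for exponentially many rounds.

## V. PROOFS

We use four standard facts.

- **Kirszbraun's theorem [14].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Sudakov–Fernique inequality [15].** If centered Gaussian processes satisfy $E(X_a-X_b)^2\le E(Y_a-Y_b)^2$ for all $a,b$, then $E\sup X\le E\sup Y$.
- **Gaussian concentration [15].** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
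- **Gibbs' inequality.** For probability measures $P,P'$ and a function $U\ge0$, we have $\mathrm{KL}(P'\|P)+E_{P'}U\ge-\log E_Pe^{-U}$.

### A. Proof of Theorem 2

Part (a) adapts the Lyapunov analysis of least squares and online Newton methods [16], [17]. Part (b) is an optimality argument in the manner of Kiefer and Wolfowitz [18].

*(a)* Condition on all targets and fix $\Theta$. Put

$$r_t=x_t-y_t,\quad b_t=F(y_t)-\Theta\phi_t,\quad \Delta_t=\Theta_t-\Theta,$$
$$h_t=\phi_t^\top A_t^{-1}\phi_t,\quad V_t=\operatorname{tr}(\Delta_tA_{t-1}\Delta_t^\top).$$

Expanding (5) and averaging over $e_t$ gives

$$E_{e_t}V_{t+1}-V_t=\|\Delta_t\phi_t\|^2-8\kappa L\,r_t^\top\Delta_t\phi_t+16\kappa^2L^2h_t(\|r_t\|^2+n\sigma^2).$$

The equilibrium condition reads $F(x_t)=\Theta_t\phi_t$, so $\Delta_t\phi_t=F(x_t)-F(y_t)+b_t$. By Assumption 1,

$$\|\Delta_t\phi_t\|^2\le2L^2\|r_t\|^2+2\|b_t\|^2,$$
$$-8\kappa L\,r_t^\top\Delta_t\phi_t\le-8L^2\|r_t\|^2+8\kappa L\|r_t\|\|b_t\|\le-4L^2\|r_t\|^2+4\kappa^2\|b_t\|^2.$$

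The choice of $A_0$ ensures $16\kappa^2h_t\le1$. Hence

$$E_{e_t}V_{t+1}-V_t\le-L^2\|r_t\|^2+6\kappa^2\|b_t\|^2+16\kappa^2L^2v\,h_t. \tag{6}$$

Since $h_t=1-\det A_{t-1}/\det A_t$, we have

$$\sum_th_t\le\log\frac{\det A_T}{\det A_0}\le\log\det(\mathbb I+S_\Phi).$$

Sum (6) over $t$, using $V_{T+1}\ge0$ and $V_1=16\kappa^2v\|\Theta\|_{\rm F}^2$. Minimizing over $\Theta$ and then averaging over the targets proves (a).

*(b)* If $\gamma=0$, all targets vanish almost surely and the claim is trivial. Assume $\gamma>0$.

Let $K_\Phi$ be the $T\times T$ matrix with entries $\Phi(y_s)^\top\Phi(y_t)/v$. It has the same nonzero eigenvalues as $S_\Phi$. The map $\Psi=F/L$ is itself a kernel map. The ridge regression formula, applied to each coordinate of $F$, gives

$$\mathcal E_\Phi(F)=E\operatorname{tr}\big[(\mathbb I+K_\Phi)^{-1}K_\Psi\big].$$

For $s\in[0,1]$, the concatenation $(\sqrt{1-s}\,\Phi,\sqrt s\,\Psi)$ is a kernel map. Therefore

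$$g(s):=E\log\det\big(\mathbb I+(1-s)K_\Phi+sK_\Psi\big)\le\gamma.$$

Since $\lambda/(1+\lambda)\le\log(1+\lambda)$,

$$g'(0)=\mathcal E_\Phi(F)-E\operatorname{tr}\big[(\mathbb I+K_\Phi)^{-1}K_\Phi\big]\ge\mathcal E_\Phi(F)-\gamma.$$

Both $K_\Phi$ and $K_\Psi$ are positive semidefinite with trace at most $T$, so $g''\ge-E\|K_\Psi-K_\Phi\|_{\rm F}^2\ge-2T^2$. Taylor's formula yields

$$s\,(\mathcal E_\Phi(F)-\gamma)\le\gamma-\gamma_\Phi+s^2T^2.$$

Taking $s=\gamma/(2T^2)\le1$ gives $\mathcal E_\Phi(F)\le2\gamma$. ∎

### B. Three Lemmas for the Lower Bound

**Lemma 1.** *Let $B=\sum_tu_tu_t^\top$ for finitely many independent bounded random vectors $u_t$ that satisfy $u_t^\top(\mathbb I+EB)^{-1}u_t\le1$. Then*
$$E\log\det(\mathbb I+B)\ge\tfrac12\log\det(\mathbb I+EB).$$

*Proof.* Write $\delta(C)=\operatorname{tr}[C(\mathbb I+C)^{-1}]$. Fix $s\in(0,1]$ and put $C=sB$, $\bar C=EC$ and $W=(\mathbb I+\bar C)^{-1}$. Completing the square gives $(\mathbb I+C)^{-1}\succeq W-\frac14W(\mathbb I+C)W$, and hence

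$$\delta(C)\ge\operatorname{tr}(CW)-\tfrac14\operatorname{tr}(CW^2)-\tfrac14\operatorname{tr}(CWCW).$$

Because $sW\preceq(\mathbb I+EB)^{-1}$, we have $s\,u_t^\top Wu_t\le1$. Independence then gives

$$E\operatorname{tr}(CWCW)\le\operatorname{tr}(\bar C^2W^2)+\sum_tE(s\,u_t^\top Wu_t)^2\le\operatorname{tr}(\bar C^2W^2)+\delta(\bar C).$$

Also $\operatorname{tr}(\bar CW^2)+\operatorname{tr}(\bar C^2W^2)=\delta(\bar C)$. Thus $E\,\delta(sB)\ge\frac12\delta(sEB)$. The lemma follows from the identity $\log\det(\mathbb I+B)=\int_0^1\delta(sB)\,ds/s$. ∎

From now on, $G$ is an $n\times m$ matrix with independent $\mathcal N(0,1/n)$ entries, and $I$ denotes mutual information. The next lemma bounds the information needed to reproduce a Gaussian linear model when a few entries, selected by looking at $G$, are excused. Its proof uses ridge leverage sampling [19].

**Lemma 2.** *Fix $\psi_1,\dots,\psi_T\in\mathbb R^m$ and let $S=\sum_t\psi_t\psi_t^\top$. Let $\mathcal A\subset\{1,\dots,T\}$ be a function of $G$ that contains each $t$ with probability at least $0.99$. If $b_1,\dots,b_T\in\mathbb R^n$ are functions of a random element $Z$, then*

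$$I(G;Z)+\frac n2\,E\sum_{t\in\mathcal A}\|b_t-G\psi_t\|^2\ge\frac n6\log\det(\mathbb I+S).$$

*Proof.* Discard the indices with $\psi_t=0$. Put $\gamma_0=\log\det(\mathbb I+S)$ and $\rho_t=\psi_t^\top(\mathbb I+S)^{-1}\psi_t\in(0,1]$. Independently of $(G,Z)$, form a set $D$ by including each $t$ independently with probability $\rho_t$. Then $E|D|=\delta(S)\le\gamma_0$.

For an index set $X$, let $B_X=\sum_{t\in X}\psi_t\psi_t^\top/\rho_t$. Since $EB_D=S$, Lemma 1 gives $E\log\det(\mathbb I+B_D)\ge\gamma_0/2$.

Let $D'=D\cap\mathcal A$. Expand $\log\det(\mathbb I+B_X)$ as

$$\sum_{t\in X}\log\big(1+\rho_t^{-1}\psi_t^\top(\mathbb I+B_{X\cap\{1,\dots,t-1\}})^{-1}\psi_t\big).$$

Replacing $D$ by $D'$ can only increase each surviving term. Given $D$, each term survives with probability at least $0.99$. Hence

$$E\log\det(\mathbb I+B_{D'})\ge0.495\,\gamma_0. \tag{7}$$

The binary entropy of $0.01$ is below $0.06$, so the entropy of $D'$ given $D$ is at most $0.06\,E|D|$. Therefore

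$$I(G;Z,D,D')\le I(G;Z)+0.06\,\gamma_0. \tag{8}$$

Condition on $(Z,D,D')$ and define $U(H)=\frac n2\sum_{t\in D'}\rho_t^{-1}\|b_t-H\psi_t\|^2$ for $H\in\mathbb R^{n\times m}$. Let $P$ be the unconditional law of $G$. Gaussian integration, row by row, gives $E_Pe^{-U}\le\det(\mathbb I+B_{D'})^{-n/2}$.

Apply Gibbs' inequality with $P'$ the conditional law of $G$, and take expectations. By (7) and (8),

$$I(G;Z)+EU(G)\ge0.2475\,n\gamma_0-0.06\,\gamma_0\ge n\gamma_0/6.$$

Averaging over $D$ shows that $EU(G)$ is the second term in the statement. ∎

For a kernel map $\Psi$, the Lipschitz constant of $G\Psi$ can be very large, so $G\Psi$ cannot serve directly as a random game. We correct it by a Lipschitz truncation, in the spirit of [20]. This is the step that uses the equality of the input and output dimensions.

**Lemma 3.** *Let $\Psi$ be a kernel map, $u>2$ and $J\in\mathbb N$. Call $y$ good for $G$ if $\|G\Psi(y)\|\le u\|\Psi(y)\|$ and*

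$$\sup_{\|y'-y\|\le r}\|G\Psi(y')-G\Psi(y)\|\le ur\quad\text{for }r=2^{-j}\|\Psi(y)\|,\ \ 0\le j\le J. \tag{9}$$

*Each $y$ fails to be good with probability at most $(J+2)e^{-n(u-2)^2/2}$. For every $G$ there is a $3u$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and*

$$\|f(y)-G\Psi(y)\|\le4u\,2^{-J}\|\Psi(y)\|\quad\text{for all good }y.$$

*Proof.* We first use the comparison that underlies Chevet's inequality [15]. Take $y',y''$ within distance $r$ of $y$, and put $w'=\Psi(y')-\Psi(y)$ and $w''=\Psi(y'')-\Psi(y)$. For unit vectors $\xi',\xi''\in\mathbb R^n$,

$$\begin{aligned}nE(\xi'^\top Gw'-\xi''^\top Gw'')^2&=\|w'-w''\|^2+(w'^\top w'')\|\xi'-\xi''\|^2\\&\le\|y'-y''\|^2+r^2\|\xi'-\xi''\|^2.\end{aligned}$$

Compare with the process $n^{-1/2}(g^\top(y'-y)+r\,g'^\top\xi')$, where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^n$. By the Sudakov–Fernique inequality, the supremum in (9) has mean at most $2r$.

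This supremum is an $r/\sqrt n$-Lipschitz function of $\sqrt n\,G$. It therefore exceeds $ur$ with probability at most $e^{-n(u-2)^2/2}$. The same bound applies to the event $\|G\Psi(y)\|>u\|\Psi(y)\|$. A union bound proves the first claim.

Now fix $G$, and let $\varrho(y)=\|\Psi(y)\|$, a 1-Lipschitz function. The origin is good. Choose a maximal set $\mathcal M$ of good points, containing the origin, in which distinct points satisfy

$$\|y-y'\|\ge2^{-J}\min\{\varrho(y),\varrho(y')\}.$$

Take distinct $y,y'\in\mathcal M$ with $\varrho(y)\le\varrho(y')$, and let $s=\|y-y'\|$.

- If $s\le\varrho(y)$, one of the radii in (9) lies in $[s,2s]$. Hence $\|G\Psi(y)-G\Psi(y')\|\le2us$.
- If $s>\varrho(y)$, the same difference is at most $u(\varrho(y)+\varrho(y'))\le3us$.

So $G\Psi$ is $3u$-Lipschitz on $\mathcal M$. Let $f$ be its Kirszbraun extension. By maximality, any good $y\notin\mathcal M$ lies within $2^{-J}\varrho(y)$ of a point of $\mathcal M$. Passing through that point and using (9) with $j=J$ gives $\|f(y)-G\Psi(y)\|\le(3u+u)2^{-J}\varrho(y)$. ∎

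### C. Proof of Theorem 1

The upper bound is Theorem 2(b). For the lower bound, assume $\sigma>0$ and fix a kernel map $\Phi$ with $\gamma_\Phi>0$.

*Step 1: a random Lipschitz map.* We construct a kernel map $\Psi$, a number $Q\ge1$ and a notion of good point with the following properties, where $c_1,C_1>0$ are absolute constants.

(i) $\gamma_\Psi\ge c_1\gamma_\Phi$ and $Q^2\le C_1\Lambda$.

(ii) Each $y$ is good for $G$ with probability at least $0.99$.

(iii) For every fixed $G$ there is a $Q$-Lipschitz map $f_G$ with $f_G(0)=0$ and

$$\frac1v\,E\sum_{t:\ y_t\text{ good}}\|f_G(y_t)-G\Psi(y_t)\|^2<\frac{\gamma_\Psi}{12}, \tag{10}$$

where the expectation is over the targets.

*General targets.* Take $\Psi=\Phi$ and apply Lemma 3 with

$$J=14+\lceil\log_2T\rceil,\qquad u=2+\sqrt{2n^{-1}\log(100(J+2))},\qquad Q=3u.$$

Then (i) and (ii) hold. The eigenvalues of $S_\Phi$ are at most $T$, so $\operatorname{tr}S_\Phi\le(1+T)\log\det(\mathbb I+S_\Phi)$. The left side of (10) is therefore at most

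$$16u^24^{-J}(1+T)\gamma_\Phi\le16u^22^{-J}\gamma_\Phi.$$

This is less than $\gamma_\Phi/12$, because $J\ge14$ and $u^2\le8+4\log(100(J+2))$.

*Independent targets.* Here we correct separate spectral bands separately, which makes $Q$ independent of $T$. After an orthogonal change of coordinates in $\mathbb R^m$, assume $ES_\Phi=\operatorname{diag}(\lambda_j)$. By Jensen's inequality,

$$\bar\gamma:=\sum_j\log(1+\lambda_j)\ge\gamma_\Phi.$$

Assign coordinate $j$ to the level $l=l(j)\ge1$ for which $4^{l-1}\le1+\lambda_j<4^l$. Let $\Phi_l$ collect the coordinates of level $l$, let $G_l$ collect the matching columns of $G$, and put $\Psi=(l^{-3}\Phi_l)_l$.

Concavity gives $\log(1+l^{-6}\lambda_j)\ge l^{-6}\log(1+\lambda_j)$. For $l\ge31$ we also have

$$\log(1+l^{-6}\lambda_j)\ge\log(1+\lambda_j)-6\log l\ge\tfrac12\log(1+\lambda_j).$$

The vectors $\Psi(y_t)/\sqrt v$ are independent and have norm at most one. Lemma 1 thus yields $\gamma_\Psi\ge\frac12\,30^{-6}\bar\gamma$.

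Let $q\ge3$ be an integer. Apply Lemma 3 to each pair $(\Phi_l,G_l)$ with $u=J=ql$, obtaining maps $f_l$. Call $y$ good if it is good at every level. It fails to be good with probability at most

$$\sum_{l\ge1}(ql+2)e^{-(ql-2)^2/2}. \tag{11}$$

The map $f_G=\sum_ll^{-3}f_l$ has Lipschitz constant at most $3q\sum_ll^{-2}\le5q=:Q$. At a good point, the Cauchy–Schwarz inequality gives

$$\|f_G(y)-G\Psi(y)\|^2\le\Big(\sum_l4ql^{-2}2^{-ql}\|\Phi_l(y)\|\Big)^2\le18q^2\sum_l4^{-ql}\|\Phi_l(y)\|^2.$$

Since $4^{-l(j)}\lambda_j\le\lambda_j/(1+\lambda_j)\le\log(1+\lambda_j)$, the left side of (10) is at most

$$18q^2\sum_j4^{-ql(j)}\lambda_j\le18q^24^{1-q}\,\bar\gamma. \tag{12}$$

Both (11) and the coefficient in (12) tend to zero as $q\to\infty$. A sufficiently large absolute constant $q$ therefore gives (i)–(iii).

In both cases $f_G$ can be chosen measurably in $G$. Fix a countable family of $Q$-Lipschitz maps vanishing at zero that is dense among such maps in the uniform norm on $\{\|y\|^2\le n\}$. Take the first member that satisfies the strict inequality (10).

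*Step 2: regret bounds both information and prediction error.* Draw $G$ independently of the targets, the noise and the policy's random seed. Define

$$F_G(x)=\frac{L+\mu}2\,x+\beta f_G(x),\qquad\beta=\frac{L-\mu}{2Q}.$$

The second term is $(L-\mu)/2$-Lipschitz, so $F_G\in\mathcal G$. Fix any policy, which may see all targets in advance, and let $R=E\,\mathcal R_T(F_G)$. We may assume $R<\infty$.

Condition on the targets and the seed, and let $Z=(z_1,\dots,z_T)$. Mutual information is at most the average divergence from any fixed reference law. We take the reference law $\bigotimes_t\mathcal N(y_t,\sigma^2\mathbb I)$, a device similar to that of [21]. The chain rule gives

$$I(G;Z)\le\frac1{2\sigma^2}\,E\sum_t\|x_t-y_t\|^2. \tag{13}$$

Thus any information gained, by probing or otherwise, is paid for in regret.

Next put

$$\psi_t=\frac{\Psi(y_t)}{\sqrt v},\qquad b_t=-\frac{p_t+\frac{L+\mu}2y_t}{\beta\sqrt v}.$$

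Each $b_t$ is a function of $Z$. Since $-p_t=F_G(x_t)$,

$$\|\sqrt v\,b_t-f_G(y_t)\|=\beta^{-1}\|F_G(x_t)-F_G(y_t)\|\le\frac L\beta\|x_t-y_t\|. \tag{14}$$

Apply Lemma 2 with $\mathcal A=\{t:y_t\text{ is good}\}$, and then average over the targets and the seed. Using (10), (13), (14) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain

$$\frac n6\gamma_\Psi\le\frac{R}{2\sigma^2}+\frac{nL^2}{v\beta^2}R+\frac n{12}\gamma_\Psi.$$

Now $n/v\le\sigma^{-2}$ and $L^2/\beta^2=4Q^2(1-1/\kappa)^{-2}$. Hence

$$\sup_{F\in\mathcal G}\mathcal R_T(F)\ge R\ge\frac{(1-1/\kappa)^2}{60Q^2}\,n\sigma^2\gamma_\Psi.$$

Use (i) and take the supremum over $\Phi$. Since $n\sigma^2\gamma=\frac{\sigma^2}{1+\sigma^2}\Gamma_T$, this proves (2). ∎

### D. Proof of Theorem 3

Note that $\Gamma_T/(nT)=\gamma/\tau$ and $ES_\Phi=(\tau/n)E[\Phi(y_1)\Phi(y_1)^\top]$.

*Lower bound in (a).* Let $\Omega$ contain one vector from each pair $\pm\omega\in\mathbb Z^n$ with $0<\|\omega\|^2\le k$. Then $m=|\Omega|\ge N(k)/3$. By symmetry, $\sum_\Omega\omega\omega^\top$ is a multiple of the identity, and its trace is at most $mk$. Hence

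$$\Phi(y)=\sqrt{\frac{n}{\pi^2mk}}\,\big(\sin\pi\omega^\top y\big)_{\omega\in\Omega}$$

is a kernel map. It has $ES_\Phi=\lambda\mathbb I$ with $\lambda=\tau/(2\pi^2mk)\le1$. Lemma 1 gives

$$\gamma\ge\frac m2\log(1+\lambda)\ge\frac{m\lambda}4\ge\frac{\tau}{80k}.$$

*Upper bound in (a).* Expand a kernel map in the normalized basis $\prod_i\cos(\pi\omega_i(y_i+1)/2)$, $\omega\in\mathbb Z_{\ge0}^n$, with coefficients $a_\omega\in\mathbb R^m$. On the cube, $\|\Phi\|^2\le n$, and $\|\nabla\Phi\|_{\rm F}^2\le n$ almost everywhere. Parseval's identity therefore gives $\sum_\omega(1+\|\omega\|^2)\|a_\omega\|^2\le2n$.

Put $\theta_\omega=\min\{1,(1+\|\omega\|^2)/k\}$. We use Jensen's inequality, the subadditivity of $\log\det(\mathbb I+\cdot)$, and the bound $\log(1+s)\le\theta s+\log(1/\theta)$ for $0<\theta\le1$. They yield

$$\gamma_\Phi\le\sum_\omega\log\Big(1+\frac\tau n\|a_\omega\|^2\Big)\le\frac{2\tau}k+\sum_\omega\log\frac1{\theta_\omega}.$$

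The last sum vanishes if $k=1$. For $k\ge2$, let $\tilde N(s)$ count the $\omega\in\mathbb Z^n$ with $1+\|\omega\|^2\le s$. The injections $\omega\mapsto2\omega$ and $\omega\mapsto2\omega+(1,0,\dots,0)$ have disjoint images and show that $\tilde N(6s)\ge2\tilde N(s)$. The sum is thus at most

$$\int_0^k\tilde N(s)\frac{ds}s\le2\log6\cdot\tilde N(k)\le4N(k-1)\le\frac{8\tau}k,$$

where the last step uses the minimality of $k$. Hence $\gamma\le10\tau/k$.

*The three regimes.* If $\tau\le2n+1=N(1)$, then $k=1$.

For $1\le j\le n$, counting signed supports and lattice points in an $\ell_1$ ball gives

$$(2n/j)^j\le2^j\binom nj\le N(j)\le2^j\binom{n+j}j\le(4en/j)^j.$$

If $2n+1\le\tau\le3^n$, then $k\le n$ because $N(n)\ge3^n$. The displayed bounds give $\log\tau\asymp k\log(2n/k)$. Solving for $k$ yields the second regime.

If $\tau\ge3^n$, the same bounds force $k\ge c_2n$ for an absolute $c_2>0$. For integers $j\ge c_2n/2$ we have $N(j)^{2/n}\asymp j/n$. This follows from the displayed bounds when $j\le n$, and from the volumes of the balls of radii $\sqrt j\pm\sqrt n/2$ when $j\ge n$. Hence $(jN(j))^{2/(n+2)}\asymp j/n$. Applying this with $j=k$, and with $j=k-1$ if $k\ge2$, gives $k\asymp n\tau^{2/(n+2)}$.

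*(b)* The orthonormal Legendre polynomial of degree $j$ has square at most $2j+1\le3^j$ on $[-1,1]$. Thus $\|\Phi\|^2\le n$ on the cube, and Theorem 2(a) applies. Since $ES_\Phi=(\tau/M)\mathbb I$ in dimension at most $M$,

$$\gamma_\Phi\le M\log(1+\tau/M)\le\sqrt{M\tau}.$$

Let $F_\omega$ be the Legendre coefficients of $F$. Legendre's differential equation and Bessel's inequality give

$$\sum_\omega\sum_i\omega_i(\omega_i+1)\|F_\omega\|^2\le\sum_iE\|\partial_iF(y_1)\|^2\le L^2n.$$

Truncation at total degree $d$ therefore leaves a mean squared error of at most $L^2n/(d+1)$. The truncation equals $\Theta\Phi$ for a matrix with $\|\Theta\|_{\rm F}^2\le(M/n)E\|F(y_1)\|^2\le ML^2$. Hence $\mathcal E_\Phi(F)\le M+\tau/(d+1)$. Since $M\le\sqrt{M\tau}$ and $v/(nT)=1/\tau$, Theorem 2(a) gives the claim. ∎

## References

[1] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, no. 2, 1982.

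[2] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Autom. Control*, vol. 66, no. 8, 2021.

[3] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with minimized regret," manuscript.

[4] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with regret minimization," arXiv:2604.05977, 2026.

[5] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[6] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, no. 6, 1979.

[7] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, no. 5, 1999.

[8] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, no. 3, 1990.

[9] R. Pathak, M. J. Wainwright, and L. Xiao, "Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints," *Ann. Statist.*, vol. 52, 2024.

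[10] M. W. Seeger, S. M. Kakade, and D. P. Foster, "Information consistency of nonparametric Gaussian process methods," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[11] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355, 2025.

[12] P. Bizeul, "Gaussian-rate polynomial approximation for strongly log-concave measures," arXiv:2612.44755.

[13] K. Q. Weinberger and L. K. Saul, "Unsupervised learning of image manifolds by semidefinite programming," *Int. J. Comput. Vis.*, vol. 70, no. 1, 2006.

[14] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018; and M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, 1982.

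[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[19] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Advances in Neural Information Processing Systems*, 2015.

[20] E. Acerbi and N. Fusco, "Semicontinuity problems in the calculus of variations," *Arch. Ration. Mech. Anal.*, vol. 86, 1984.

[21] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.
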